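# Monte Carlo Non-Local Means: A Short Proof of the Error Bound, with the Correct Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Chan, Zickler and Lu bounds the probability that Monte Carlo non-local means (MCNLM) deviates from the full non-local means result. We make two contributions. First, we show that the theorem is false as printed, and we give a short self-contained proof of its corrected form. The printed constant $1/6$ must in general be $1/3$, and no smaller constant works. The proof rests on one estimate of a second derivative and quotes no concentration inequality. It removes one of the three terms of the bound, and it recovers the printed constant whenever all sampling probabilities lie in $[1/4,3/4]$. For uniform sampling with ratio below one, this is exactly the range in which the printed theorem is true. Second, we recover the results built on that theorem. The uniform sampling bound and the mean squared error bound hold with better constants, and the optimal sampling theorem holds as stated, with a proof of a few lines.

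## I. Introduction

### A. Background and Motivation

Non-local means (NLM) [1] denoises a pixel by averaging $n$ reference pixels, each weighted by a patch similarity. Evaluating all the weights is expensive when the reference set is large. The MCNLM algorithm of Chan, Zickler and Lu [2] evaluates a random subset and returns a ratio of two random sums. Its main guarantee, [2, Theorem 1], is an exponential bound on the probability that this ratio is far from the full average.

Our aim is to prove this guarantee as simply as possible. One qualification is unavoidable: **the printed statement cannot be proved in full, because it is false** (Example 1). Under the same hypotheses, we prove it with one constant changed to its best possible value and with one error term deleted.

### B. Related Work

The relevant earlier arguments fall into three groups.

*1. Reduction to Bernstein's inequality.* The proof in [2] estimates the probability of an empty sample, clears the denominator, centers the summands, and quotes Bernstein's inequality. That inequality is also the usual tool for independent sampling in survey statistics [3]. Its standard proofs [4] either sum a series of moment bounds, or establish Bennett's inequality and then estimate its rate function. This route, with Bernstein's inequality stated correctly, is the simplest earlier proof that we know of the corrected theorem. From it we keep the clearing of the denominator and the exponential Markov inequality.

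*2. Estimating a second derivative.* Bounding the second derivative of a log-moment generating function and integrating twice is Hoeffding's method [5]. Exponential bounds on such derivatives appear in Bach [6, Proposition 1] and Maurer [7, Lemma 9]. Our proof belongs to this family. We obtain the exponential bound directly from convexity and replace it by a rational function *before* integrating, so that the final exponent appears at once.

*3. Bounds that depend on skewness.* For unweighted sums of indicators with average mean $p$, Janson [8, Theorems 1 and 2] gives a Bernstein bound with coefficient $(1-2p)/3$. He derives it by optimizing the Chernoff bound and then estimating a relative entropy. We need a version with unequal, signed weights. Skorski [9] obtains a bound of similar shape for the beta distribution and tests its constant by a third-order expansion, as we do in Appendix C.

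### C. Contributions

*1. A short proof with the right constant.* Theorem 1 is proved from first principles in Appendix A. The proof needs no auxiliary lemma, centering, power series, rate function, or separate estimate for the empty sample. Example 1 and Proposition 1 show that the correction is necessary and optimal. They play no part in the proof of Theorem 1. We are not aware of an earlier correction.

*2. Recovery of the consequences.* Proposition 2 strengthens both propositions of [2]. Theorem 2 gives the optimal sampling theorem of [2] at full strength, without its two auxiliary lemmas or its nested optimization.

Section II fixes the setting, Section III states the error bounds, and Section IV treats sampling patterns. Section V concludes, and the proofs are collected in the Appendix.

## II. Monte Carlo Non-Local Means

**Notation:** We follow [2] and fix one pixel to be denoised. The reference values are $x_1,\dots,x_n\in[0,1]$ and their weights are $w_1,\dots,w_n>0$. The average weight and the full NLM result are
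$$
\mu_B=\frac1n\sum_{j=1}^n w_j,\qquad z=\frac{\sum_j w_jx_j}{\sum_j w_j}.
$$

### A. The Sampling Process

A *sampling pattern* is a vector $\boldsymbol p\in(0,1]^n$, and $\xi=\frac1n\sum_jp_j$ is its *average sampling ratio*. The sample consists of the indices with $I_j=1$, where the $I_j$ are independent Bernoulli variables with means $p_j$.

### B. The MCNLM Estimate

The algorithm returns $Z=A/B$, where
$$
A=\frac1n\sum_{j=1}^n\frac{w_jx_j}{p_j}I_j,\qquad B=\frac1n\sum_{j=1}^n\frac{w_j}{p_j}I_j .
$$
If the sample is empty, then $A=B=0$, and we allow $Z$ to be any value in $[0,1]$. The choice in [2] is $Z=1$.

## III. Performance Analysis

### A. The Published Bound

Fix $\varepsilon>0$ and put
$$
\alpha_j=w_j(x_j-z-\varepsilon),\qquad \beta_j=w_j(x_j-z+\varepsilon).
$$
For a vector $\gamma\in\mathbb R^n$, define
$$
V_\gamma=\frac1n\sum_{j=1}^n\gamma_j^2\,\frac{1-p_j}{p_j},\qquad
M_\gamma=\max_j\frac{|\gamma_j|}{p_j},\qquad
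K_\gamma=\max_j\,|1-2p_j|\,\frac{|\gamma_j|}{p_j}.
$$
For $v,m\ge0$, write
$$
\Phi(v,m)=\exp\left\{\frac{-n(\mu_B\varepsilon)^2}{2\,(v+\mu_B\varepsilon\, m)}\right\},
$$
with $\Phi(0,0)=0$. This function increases in each argument.

In this notation, [2, Theorem 1] is the case $c=1/6$ of
$$
\Pr[\,|Z-z|>\varepsilon\,]\le e^{-n\xi}+\Phi(V_\alpha,cM_\alpha)+\Phi(V_\beta,cM_\beta).\tag{1}
$$
The value $1/6$ comes from [2, Lemma 1], which states Bernstein's inequality with *half the range* of the summands as its scale parameter. The valid inequality uses an upper bound on the centered summands. For an indicator with small mean, that bound is nearly the whole range.

### B. General Error Probability Bound

**Theorem 1.** *For every sampling pattern and every $\varepsilon>0$,*
$$
\Pr[\,Z-z\ge\varepsilon\,]\le\Phi(V_\alpha,K_\alpha/3),\qquad
\Pr[\,Z-z\le-\varepsilon\,]\le\Phi(V_\beta,K_\beta/3).\tag{2}
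$$
*Consequently, (1) holds without the term $e^{-n\xi}$ whenever $c\ge\frac13\max_j|1-2p_j|$. In particular, it always holds with $c=1/3$, and it holds with $c=1/6$ if every $p_j$ lies in $[1/4,3/4]$.*

*Proof:* See Appendix A. ∎

**Remark 1.** Suppose that $w_j\le b_j$ for all $j$. Then
$$
\Pr[\,|Z-z|>\varepsilon\,]\le2\,\Phi(V_b,M_b/3).\tag{3}
$$
Indeed, the upper tail event is empty unless $z+\varepsilon\le1$. In that case $|\alpha_j|\le b_j$, so $V_\alpha\le V_b$ and $K_\alpha\le M_b$. Likewise, the lower tail event is empty unless $z-\varepsilon\ge0$, and then $|\beta_j|\le b_j$.

**Example 1 (Failure of the Printed Constant).** Let $n=10^7$, with $w_j=1$ and $p_j=0.01$ for all $j$. Let $10^4$ of the $x_j$ equal $1$ and the rest equal $0$, so that $z=0.001$. Take $\varepsilon=0.006$. Then
$$
V_\alpha=V_\beta=99\,\big(z(1-z)+\varepsilon^2\big)=0.102465,\qquad M_\alpha=99.3,\qquad M_\beta=100.5 .
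$$
With $c=1/6$, the largest term on the right of (1) is $\exp\{-360/0.40593\}$. The printed bound is therefore less than $3e^{-886}$. Appendix B shows that the true probability exceeds $e^{-813}$.

Such data are compatible with the NLM weights. If the noisy patch has center $1/2$ and the reference patches differ from it only at the center, all weights are equal. Their common value cancels from both sides of (1).

### C. Special Case: Uniform Sampling Patterns

For uniform patterns, the constant in Theorem 1 is optimal at every sampling ratio below one, even if the term $e^{-n\xi}$ is retained.

**Proposition 1 (Best Constant).** *Fix $0<\xi<1$ and $c\ge0$, and let $p_j=\xi$ for all $j$. Then (1) holds for all $n$, all data and all $\varepsilon>0$ if and only if $c\ge|1-2\xi|/3$.*

*Proof:* See Appendix C. ∎

Among these patterns, the printed theorem thus holds exactly when $1/4\le\xi\le3/4$. Letting $\xi\to0$ shows that no constant below $1/3$ serves all patterns.

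The two propositions that [2] deduces from its theorem are nevertheless true.

**Proposition 2 (Uniform Sampling and MSE).** *If $p_j=\xi$ and $w_j\le1$ for all $j$, then*
$$
\Pr[\,|Z-z|>\varepsilon\,]\le2\exp\left\{\frac{-n\xi\mu_B\,\varepsilon^2}{2(1+\varepsilon/3)}\right\},\qquad
\mathbb E\big[(Z-z)^2\big]\le\frac{16}{3n\xi\mu_B}.
$$

*Proof:* See Appendix D. ∎

**Remark 2.** Propositions 1 and 2 of [2] have $(1+\varepsilon)(1+7\varepsilon/6)$ in place of $1+\varepsilon/3$, and $52$ in place of $16$. Each also has an additional term $e^{-n\xi}$. Both therefore follow as printed.

## IV. Optimal Sampling Patterns

### A. Design Formulation

Given bounds $b_j>0$ on the weights and a ratio $0<\xi\le1$, the design problem of [2] is
$$
(P):\qquad \underset{\boldsymbol p\in(0,1]^n}{\text{minimize}}\ \ V_b+\lambda M_b\qquad\text{subject to}\quad\sum_jp_j=n\xi .
$$
There, $\lambda=\mu_B\varepsilon/(6(1+\varepsilon))$. Minimizing the corrected bound (3) is the same problem with $\lambda=\mu_B\varepsilon/3$.

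### B. Solution

The value of $\lambda$ does not matter, because a single pattern minimizes both terms.

**Theorem 2 (Optimal Sampling Patterns).** *Choose $\tau>0$ with $\sum_j\min(b_j\tau,1)=n\xi$. For every $\lambda\ge0$, the unique solution of $(P)$ is*
$$
p_j^*=\min(b_j\tau,1).
$$
*It coincides with the pattern given in [2, Theorem 2], namely*
$$
\max\big(\min(b_j\tau,1),\,b_j/t\big),\qquad t=\max\Big(\frac1{n\xi}\sum_jb_j,\ \max_jb_j\Big).\tag{4}
$$

*Proof:* See Appendix E. ∎

**Remark 3.** The pattern $\boldsymbol p^*$ is known as threshold sampling. The fact that it minimizes $V_b$, and the argument we use for this, are in Duffield, Lund and Thorup [10, Section 3.1]. We need only add that it also minimizes $M_b$.

## V. Conclusion

The MCNLM error bound follows from one estimate of a second derivative. The estimate also identifies the right constant, which is $|1-2\xi|/3$ for uniform sampling and $1/3$ over all patterns. The printed value $1/6$ fails at small sampling ratios. The exponential concentration, the mean squared error bound and the optimal patterns of [2] all remain valid.

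## Appendix

### A. Proof of Theorem 1

Write $\eta=\mu_B\varepsilon$, $V=V_\alpha$, $K=K_\alpha$, $a_j=\alpha_j/p_j$ and $q_j=1-p_j$. The sum
$$
S=\sum_ja_jI_j=n\big(A-(z+\varepsilon)B\big)
$$
has mean $-n\eta$ and variance $nV$. If $Z\ge z+\varepsilon$, then $S\ge0$. This includes the empty sample, for which $S=0$. We may assume $V>0$, since otherwise $S=-n\eta<0$ almost surely.

By independence,
$$
\psi(\theta):=\frac1n\log\mathbb E\,e^{\theta S}=\frac1n\sum_j\log\big(q_j+p_je^{\theta a_j}\big),
$$
with $\psi(0)=0$ and $\psi'(0)=-\eta$. Convexity of the exponential gives $q_j+p_je^u\ge e^{p_ju}$ and $e^{-u/3}\ge1-u/3$. Hence, for $\theta\ge0$ with $K\theta<3$,
$$
\psi''(\theta)=\frac1n\sum_j\frac{a_j^2p_jq_j\,e^{\theta a_j}}{(q_j+p_je^{\theta a_j})^2}
\le\frac1n\sum_ja_j^2p_jq_j\,e^{(1-2p_j)a_j\theta}
\le Ve^{K\theta}\le\frac{V}{(1-K\theta/3)^3}.
$$
Integrating twice from $0$ gives
$$
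\psi(\theta)\le-\eta\theta+\frac{V\theta^2}{2(1-K\theta/3)} .
$$
Take $\theta=\eta/(V+K\eta/3)$. Then $1-K\theta/3=V\theta/\eta>0$, so the right side equals $-\eta\theta/2$. By Markov's inequality,
$$
\Pr[S\ge0]\le e^{n\psi(\theta)}\le e^{-n\eta\theta/2}=\Phi(V,K/3).
$$

For the lower tail, use $a_j=-\beta_j/p_j$, for which $S=n\big((z-\varepsilon)B-A\big)$ again has mean $-n\eta$. This proves (2). The remaining claims follow by adding the two bounds and using $K_\gamma\le M_\gamma\max_j|1-2p_j|$. ∎

### B. Verification of Example 1

Suppose that $w_j=1$ and $p_j=\xi<1$ for all $j$, and that $k$ of the $x_j$ equal $1$ while the rest equal $0$. On a nonempty sample, $Z=U/(U+W)$, where $U\sim\mathrm{Bin}(k,\xi)$ and $W\sim\mathrm{Bin}(n-k,\xi)$ are independent.

For $0<r<1$ with $rk$ an integer, we have the standard estimate
$$
\Pr[U=rk]\ge\frac{e^{-kD(r)}}{k+1},\qquad D(r)=r\log\frac r\xi+(1-r)\log\frac{1-r}{1-\xi}.\tag{5}
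$$
To see this, note that $\Pr[U=rk]=e^{-kD(r)}\Pr[\mathrm{Bin}(k,r)=rk]$, and that $rk$ is the most likely of the $k+1$ values of $\mathrm{Bin}(k,r)$.

In Example 1, $k=10^4$ and $\xi=0.01$. Take $r=0.071$. If $U=710$ and $W\le100700$, then
$$
Z\ge\frac{710}{101410}>0.007=z+\varepsilon .
$$
The variable $W$ has mean $99900$ and variance below $10^5$. Chebyshev's inequality gives $\Pr[W>100700]\le10^5/800^2<1/2$. Moreover,
$$
kD(r)=710\log7.1-9290\log\frac{990}{929}<710(1.961)-9290(0.0635)<803 .
$$
Therefore $\Pr[\,|Z-z|>\varepsilon\,]>e^{-803}/20002>e^{-813}$. ∎

### C. Proof of Proposition 1

Sufficiency is part of Theorem 1. For necessity, assume that (1) always holds, and use the binary data of Appendix B. Fix rational numbers $r,z\in(0,1)$ with $\delta=r-\xi\ne0$, and set
$$
\varepsilon=\frac{z(1-z)|\delta|}{\xi+z}.
$$
Let $n\to\infty$ through values for which $k=nz$ and $rk$ are integers.

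Conditionally on $U=rk$, the law of large numbers for $W$ gives
$$
Z-z\longrightarrow\frac{rz}{rz+\xi(1-z)}-z=\frac{z(1-z)\delta}{\xi+z\delta}
$$
in probability. The limit exceeds $\varepsilon$ in absolute value, since $0<\xi+z\delta<\xi+z$. By (5), the left side of (1) is eventually at least $e^{-kD(r)}/(2k+2)$.

For these data,
$$
V_\alpha=V_\beta=V:=\big(z(1-z)+\varepsilon^2\big)\frac{1-\xi}{\xi},\qquad M_\alpha,M_\beta\le\frac{1+\varepsilon}{\xi}.
$$
The right side of (1) is thus at most $3e^{-k\rho}$, where
$$
\rho=\min\left\{\frac\xi z,\ \frac{\varepsilon^2}{2z\,\big(V+c\,\varepsilon(1+\varepsilon)/\xi\big)}\right\}
$$
does not depend on $n$. It follows that $D(r)\ge\rho$.

Now let $z\to0$. Then $\varepsilon/z\to|\delta|/\xi$ and $V/z\to(1-\xi)/\xi$. With $\sigma^2=\xi(1-\xi)$, we obtain
$$
D(\xi+\delta)\ge\frac{\delta^2}{2(\sigma^2+c|\delta|)}=\frac{\delta^2}{2\sigma^2}-\frac{c|\delta|^3}{2\sigma^4}+O(\delta^4).
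$$
On the other hand, $D(\xi)=D'(\xi)=0$ and $D''(r)=1/(r(1-r))$, so
$$
D(\xi+\delta)=\frac{\delta^2}{2\sigma^2}-\frac{(1-2\xi)\delta^3}{6\sigma^4}+O(\delta^4).
$$
Letting $\delta\to0$ from each side gives $3c\ge|1-2\xi|$. ∎

### D. Proof of Proposition 2

Apply (3) with $b_j=w_j$. Since $w_j^2\le w_j\le1$, we have $V_w\le\mu_B/\xi$ and $M_w\le1/\xi$, which gives the tail bound.

Next, $|Z-z|\le1$, and $2(1+\varepsilon/3)\le8/3$ for $\varepsilon\le1$. Hence
$$
\mathbb E\big[(Z-z)^2\big]=\int_0^1\Pr\big[|Z-z|>\sqrt s\,\big]\,ds\le2\int_0^\infty e^{-3n\xi\mu_Bs/8}\,ds=\frac{16}{3n\xi\mu_B}.
$$
∎

### E. Proof of Theorem 2

A suitable $\tau$ exists by the intermediate value theorem. The derivative of $u\mapsto b_j^2/u+u/\tau^2$ has the sign of $u-b_j\tau$, so $p_j^*$ is its unique minimizer on $(0,1]$.

Let $\boldsymbol p\ne\boldsymbol p^*$ be feasible. Summing over $j$ and using $\sum_jp_j=\sum_jp_j^*$ gives $\sum_jb_j^2/p_j>\sum_jb_j^2/p_j^*$. Thus $\boldsymbol p^*$ uniquely minimizes $V_b$. The equality of the sums also forces $p_i<p_i^*\le b_i\tau$ for some $i$. Since every $p_j\le1$,
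$$
\max_j\frac{b_j}{p_j}\ge\max\Big(\frac1\tau,\ \max_jb_j\Big)=\max_j\frac{b_j}{p_j^*}.
$$
So $\boldsymbol p^*$ also minimizes $M_b$, and it is the unique solution of $(P)$.

It remains to match (4). The value of $\max_jb_j/p_j^*$ is $\max_jb_j$ unless $1/\tau>\max_jb_j$. In the latter case $p_j^*=b_j\tau$ for all $j$, and the value is $1/\tau=\sum_jb_j/(n\xi)$. In both cases it is at most $t$. Hence $p_j^*\ge b_j/t$, and (4) equals $p_j^*$. Any other $\tau$ for which the entries of (4) sum to $n\xi$ gives the same pattern, because each entry is nondecreasing in $\tau$. ∎

## References

[1] A. Buades, B. Coll, and J. Morel, "A review of image denoising algorithms, with a new one," *Multiscale Model. Simul.*, vol. 4, no. 2, pp. 490–530, 2005.

[2] S. H. Chan, T. Zickler, and Y. M. Lu, "Monte Carlo non-local means: Random sampling for large-scale image filtering," *IEEE Trans. Image Process.*, vol. 23, no. 8, pp. 3711–3725, 2014. Statements are quoted from arXiv:1312.7366.

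[3] P. Bertail and S. Clémençon, "Sharp exponential inequalities in survey sampling: conditional Poisson sampling schemes," arXiv:1610.03776, 2016.

[4] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013, Chapter 2.

[5] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.

[6] F. Bach, "Self-concordant analysis for logistic regression," *Electron. J. Statist.*, vol. 4, pp. 384–414, 2010. arXiv:0910.4627.

[7] A. Maurer, "Thermodynamics and concentration," *Bernoulli*, vol. 18, no. 2, pp. 434–454, 2012. arXiv:1205.1595.

[8] S. Janson, "Large deviation inequalities for sums of indicator variables," written 1994, arXiv:1609.00533, 2016.

[9] M. Skorski, "Bernstein-type bounds for beta distribution," arXiv:2101.02094, 2021.

[10] N. Duffield, C. Lund, and M. Thorup, "Sampling to estimate arbitrary subset sums," arXiv:cs/0509026, 2005.
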